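\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\def\R{\mathbb R}
\def\eps{\varepsilon}
\newcommand{\Nn}{{\rm N}}
\newcommand{\Lim}{\mbox{\pounds}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On a direct proof of the multiplier rule for a perturbed objective function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A short proof is given of the Lagrange multiplier theorem of Tran and Van den Berg, in which the objective function takes its values in the external numbers. If the multiplier relation fails, the Intermediate Value Theorem yields one feasible point which contradicts near-minimality. No implicit function, chain rule or Fermat Lemma for imprecise derivatives is needed, and several of the original hypotheses turn out to be superfluous.
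\end{abstract}

\section{Introduction}

At a regular minimizer of a smooth function under an equality constraint, the gradient of the objective is a multiple of the gradient of the constraint. Tran and Van den Berg \cite[Th.~9.1]{TB} extended this rule to an objective $F(x,y)$ whose values are external numbers, that is, real numbers known only up to a convex group of errors, called a neutrix. The constraint $g(x,y)=0$ remains exact. They showed that at a near-minimizer the Lagrange equations hold up to explicit neutrices. The purpose of this article is to give a simpler proof of their result (Theorem~\ref{main}).

The proof in \cite{TB}, the only earlier one we know of, eliminates $y$ and differentiates the resulting function of $x$. This requires a calculus of imprecise limits (Theorems 4.4--4.6 there), a Fermat Lemma (Theorem 6.1), a chain rule (Theorem 7.7) and an Implicit Function Theorem (Theorem 8.1). Since these results give inclusions rather than equalities, a further computation with subdistributivity is needed to reach the Lagrange equations.

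We use none of these results. The second Lagrange equation determines the multiplier, and the defect in the first equation is represented by a real number $d$. If $d$ lies outside the prescribed neutrix, it dominates all the imprecisions of the problem, and these may be replaced by real tolerances. What remains is an ordinary estimate: $g$ vanishes somewhere on a short segment across the tangent line, and at that point $F$ is too small. The only theorems of analysis involved are the classical Mean Value and Intermediate Value Theorems. The argument needs fewer hypotheses than \cite{TB}; for instance, it applies to a linear budget constraint which is not covered there (Example~\ref{budget}).

For precise objective functions, finding feasible points near a tangent direction by a topological argument is a known idea. Halkin \cite{Halkin} used Brouwer's Fixed Point Theorem for this purpose, and Michel \cite[Sect.~24.7]{Michel} gave a version without implicit functions, as reported in \cite{Blot}; see also \cite{HR}. Our sign change is the one-dimensional form of that idea. What we add is the choice of tolerances which makes it work for arbitrary neutrices. Another nonstandard multiplier rule is due to Almeida and Torres \cite{AT}. It concerns infinitesimal errors, and is deduced from the classical rule by taking standard parts.

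Section~\ref{prelim} recalls external numbers and near-minimizers. In Section~\ref{deriv} the differentiability assumptions on $F$ and $g$ are turned into two inequalities between real numbers. Section~\ref{lag} contains the Main Theorem and its proof, followed by a comparison of hypotheses and some examples. Two points in the wording of \cite{TB} call for an interpretation (Remarks~\ref{remstable} and~\ref{remhyp}). In both cases we adopt the meaning used in the proof given there, and show by an example that the theorem is false under the other reading.

We work in Nelson's Internal Set Theory $IST$ \cite{Nelson}, so that the classical theorems of analysis apply to all internal functions. For external sets and external numbers we refer to \cite{DB,KB}.

\section{Preliminaries}\label{prelim}

\subsection{Neutrices and external numbers}

A \emph{neutrix} is a convex, possibly external, subgroup of $(\R,+)$. As in \cite{TB}, all neutrices are supposed to be different from $\R$. The infinitesimals form a neutrix $\oslash$, and the limited numbers a neutrix $\Lim$. Any two neutrices are comparable by inclusion, and their sum is the larger one.

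For $r\in\R$ and a neutrix $K$, we write $r>K$ if $r$ exceeds every element of $K$, and $r<K$ if $-r>K$. Thus $r\notin K$ if and only if $|r|>K$. We use two facts without further mention. If $r>K$, then $r/n>K$ for every standard integer $n\geq1$. If $r>K$ and $cK'\subseteq K$, with $K'$ a neutrix and $c\neq0$ real, then $r/|c|>K'$.

An \emph{external number} is a set $\alpha=c+K$, with $c\in\R$ and $K=\Nn(\alpha)$ a neutrix; any element of $\alpha$ may serve as $c$. It is \emph{zeroless} if $0\notin\alpha$. The operations are defined elementwise. If $c+K$ is zeroless, they satisfy \cite{KB}
\begin{equation}\label{rules}
\frac1{c+K}=\frac1c+\frac K{c^2},\qquad (c+K)(c'+K')=cc'+cK'+c'K.
\end{equation}
The relation $\alpha\geq\beta$ means that each element of $\alpha$ is greater than or equal to some element of $\beta$.

\begin{definition}\label{stable}
A neutrix $L$ is \emph{stable} for a neutrix $M$ if $L/h\subseteq L$ for all real $h\notin M$. In other words,
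\begin{equation}\label{stab}
d\notin L,\ h\notin M\ \Longrightarrow\ dh\notin L.
\end{equation}
\end{definition}

\begin{remark}\label{remstable}
An \emph{absorber} of $L$ is a real number $h$ with $hL\subsetneq L$, so Definition~\ref{stable} says that $M$ contains the absorbers of $L$. In the wording of \cite[Def.~5.2]{TB} the two neutrices are interchanged. We take this to be a misprint: the property stated immediately after that definition, and used in the proof of the Fermat Lemma \cite[Th.~6.1]{TB}, is the one above. With the interchanged condition the multiplier theorem fails; see Examples~\ref{counter}(a).
\end{remark}

\subsection{Flexible functions and near-minimizers}

Throughout, $M,N$ are neutrices and $(a,b)\in\R^2$. A \emph{box} is a set of increments
\[
\{(h,k):|h|<\delta_1,\ |k|<\delta_2\},\qquad \delta_1>M,\quad \delta_2>N.
\]
The intersection of two boxes is a box. An \emph{$(M,N)$-neighborhood} of $(a,b)$ is an internal set which contains $(a+h,b+k)$ for all $(h,k)$ in some box.

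A \emph{flexible function} is a function, definable in $IST$, whose values are external numbers. For a flexible function $F$ and a real function $g$, both defined on an $(M,N)$-neighborhood of $(a,b)$, we consider the problem
\begin{equation}\label{problem}
\min F(x,y)\quad\text{subject to}\quad g(x,y)=0.
\end{equation}
We write $\Delta F(h,k)=F(a+h,b+k)-F(a,b)$.

\begin{definition}[{\cite[Defs.~3.1, 3.3]{TB}}]
Let $L$ be a neutrix and $g(a,b)=0$. We call $(a,b)$ an \emph{$(M,N)$-local $L$-minimizer} of \eqref{problem} if there is a box on which $g(a+h,b+k)=0$ implies $F(a+h,b+k)\geq F(a,b)+L$.
\end{definition}

By the definition of the order, on such a box
\begin{equation}\label{min}
g(a+h,b+k)=0\ \Longrightarrow\ z\geq\ell\ \text{ for some } z\in\Delta F(h,k) \text{ and some } \ell\in L.
\end{equation}

\section{Limits and neutrix-partial derivatives}\label{deriv}

We recall three kinds of limits from \cite[Defs.~4.1, 4.3, 4.7]{TB}. They differ in the increments which are admitted. The \emph{inner} limit admits the $(h,k)$ with $hk\neq0$, and the \emph{mixed} limit those with $h\notin M$. The \emph{outer} limit $\lim_{h\to M}$ is the mixed limit of a function of $h$ alone, and $\lim_{k\to N}$ is defined symmetrically.

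\begin{definition}
Let $\Phi$ be a flexible function of $(h,k)$. Consider the external numbers $\beta$ with the following property: for each $\eps>\Nn(\beta)$ there is a box at whose admitted points all elements of $\Phi(h,k)-\beta$ have absolute value less than $\eps$. An external number $\alpha$ is the \emph{limit} of $\Phi$ if it is the intersection of all these $\beta$.
\end{definition}

We need only one property of the limit. If $c\in\alpha$ and $\eps>\Nn(\alpha)$, then at the admitted points of some box
\begin{equation}\label{lim}
|z-c|<\eps\quad\text{for all } z\in\Phi(h,k).
\end{equation}
Indeed, $c+\eps\notin\alpha$, so one of the $\beta$ contains $c$ but not $c+\eps$, and for this $\beta$ we have $\eps>\Nn(\beta)$.

\begin{definition}[{\cite[Defs.~7.2, 7.4]{TB}}]\label{strong}
The flexible function $F$ is \emph{strongly $(M,N)$-differentiable with respect to $x$} at $(a,b)$ if the partial derivatives
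\[
P=\frac{\partial F}{\partial_Mx}(a,b)=\lim_{h\to M}\frac{\Delta F(h,0)}h,\qquad
Q=\frac{\partial F}{\partial_Ny}(a,b)=\lim_{k\to N}\frac{\Delta F(0,k)}k
\]
exist, and for all $(h,k)\neq(0,0)$ in some box
\[
\Delta F(h,k)-Ph-Qk=\alpha_1(h,k)h+\alpha_2(h,k)k,
\]
where $\alpha_1,\alpha_2$ are flexible functions with mixed limits $\Nn(P)$ and $\Nn(Q)$, respectively.
\end{definition}

Let $p\in P$, $q\in Q$, $\eps_1>\Nn(P)$ and $\eps_2>\Nn(Q)$. Applying \eqref{lim} to $\alpha_1$ and $\alpha_2$ with $c=0$, we obtain a box on which
\begin{equation}\label{estF}
|z-ph-qk|\leq\eps_1|h|+\eps_2|k|\qquad\text{whenever } h\notin M,\ z\in\Delta F(h,k).
\end{equation}

The constraint satisfies a similar inequality. We denote its ordinary partial derivatives by $g_x,g_y$, and the inner limits of $g_x(a+h,b+k)$ and $g_y(a+h,b+k)$ by $\gamma_x$ and $\gamma_y$.

\begin{lemma}\label{lemg}
Let $g$ be internal and differentiable on an $(M,N)$-neighborhood of $(a,b)$, with $g(a,b)=0$, and suppose that $\gamma_x,\gamma_y$ exist. Let $u\in\gamma_x$, $v\in\gamma_y$, $\eps_1>\Nn(\gamma_x)$ and $\eps_2>\Nn(\gamma_y)$. Then on some box
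\begin{equation}\label{estg}
|g(a+h,b+k)-uh-vk|\leq\eps_1|h|+\eps_2|k|.
\end{equation}
Moreover $g_x(a,b)\in\gamma_x$ and $g_y(a,b)\in\gamma_y$.
\end{lemma}

\begin{proof}
By \eqref{lim} there is a box such that $|g_x-u|<\eps_1$ and $|g_y-v|<\eps_2$ at $(a+h,b+k)$, for all its points with $hk\neq0$. For these points \eqref{estg} follows from the Mean Value Theorem on the segment from $(a,b)$ to $(a+h,b+k)$. It extends to the whole box by continuity of $g$.

Put $k=0$ in \eqref{estg}, divide by $|h|$ and let $h\to0$ in the ordinary sense. This gives $|g_x(a,b)-u|\leq\eps_1$ for every $\eps_1>\Nn(\gamma_x)$. Hence $g_x(a,b)-u\in\Nn(\gamma_x)$, for otherwise we could take $\eps_1=|g_x(a,b)-u|/2$. The same argument applies to $g_y$.
\end{proof}

\section{Lagrange multiplier}\label{lag}

\begin{theorem}[Main Theorem]\label{main}
Let $F$ be strongly $(M,N)$-differentiable with respect to $x$ at $(a,b)$. Let $g$ be internal and differentiable on an $(M,N)$-neighborhood $V$ of $(a,b)$, with $g(a,b)=0$. Assume that $\gamma_x,\gamma_y$ are zeroless and $(\gamma_x/\gamma_y)M\subseteq N$. Put
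\[
L=\Nn\left(\frac{\partial F}{\partial_Mx}(a,b)\right)+\Nn\left(\frac{\gamma_x}{\gamma_y}\,\frac{\partial F}{\partial_Ny}(a,b)\right).
\]
If $L$ is stable for $M$ and $(a,b)$ is an $(M,N)$-local $L$-minimizer of \eqref{problem}, there exists $\lambda\in\R$ such that
\begin{equation}\label{lagr}
\begin{cases}
\dfrac{\partial F}{\partial_Mx}(a,b)-\lambda g_x(a,b)\subseteq L,\\[2.5ex]
\dfrac{\partial F}{\partial_Ny}(a,b)-\lambda g_y(a,b)=\Nn\left(\dfrac{\partial F}{\partial_Ny}(a,b)\right).
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemg}, the numbers $u=g_x(a,b)$ and $v=g_y(a,b)$ belong to $\gamma_x$ and $\gamma_y$, so they are non-zero. With $P,Q$ as in Definition~\ref{strong}, choose any $p\in P$ and $q\in Q$, and put
\[
\lambda=q/v,\qquad s=u/v,\qquad d=p-\lambda u=p-qs.
\]
Then $Q-\lambda v=\Nn(Q)$ and $P-\lambda u=d+\Nn(P)$. So it suffices to show that $d\in L$. Suppose that $|d|>L$.

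Firstly, we choose the tolerances. Since $\gamma_x,\gamma_y$ are zeroless, the neutrix $R=\Nn(\gamma_x)/u+\Nn(\gamma_y)/v$ satisfies $1>R$. By \eqref{rules} we have $\gamma_x/\gamma_y=s+sR$ and
\begin{equation}\label{L}
L=\Nn(P)+s\Nn(Q)+qsR.
\end{equation}
Let $\eta$ be the largest number in $(0,1]$ such that $\eta|qs|\leq|d|/6$. As $|d|$ exceeds each of the three terms of \eqref{L},
\[
\frac{|d|}9>\Nn(P),\qquad \frac{|d|}{9|s|}>\Nn(Q),\qquad \frac\eta3>R.
\]
Hence, by \eqref{estg} and \eqref{estF}, there is a box $|h|<\delta_1$, $|k|<\delta_2$ on which \eqref{min} holds together with
\begin{align}
|g(a+h,b+k)-uh-vk|&\leq\frac\eta3\,\big(|uh|+|vk|\big),\label{g}\\
|z-ph-qk|&\leq\frac{|d|}9\,\big(|h|+|k/s|\big)\qquad\text{for } h\notin M,\ z\in\Delta F(h,k).\label{F}
\end{align}

Secondly, we find a feasible point. Define $h$ by $|h|=\frac13\min(\delta_1,\delta_2/|s|)$ and $dh<0$. Because $sM\subseteq N$, we have $\delta_2/|s|>M$, so $h\notin M$. For $|t|\leq\eta$ put $k_t=-(1+t)sh$. Then $|k_t|\leq2|sh|$, so $(h,k_t)$ lies in the box. Since $uh+vk_t=-tuh$ and $|vk_t|\leq2|uh|$, inequality \eqref{g} gives
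\[
\left|\frac{g(a+h,b+k_t)}{uh}+t\right|\leq\eta.
\]
The quotient is an internal continuous function of $t$, which is $\geq0$ at $t=-\eta$ and $\leq0$ at $t=\eta$. By the Intermediate Value Theorem, $g(a+h,b+k_t)=0$ for some $t\in[-\eta,\eta]$.

Finally, we estimate $F$ at this point. We have $ph+qk_t=dh-tqsh$. By \eqref{F}, every $z\in\Delta F(h,k_t)$ satisfies
\[
z\leq dh+\eta|qsh|+\frac{|d|}9\cdot3|h|\leq dh+\frac{|dh|}6+\frac{|dh|}3=\frac{dh}2.
\]
Now $dh$ is negative, and $dh\notin L$ by \eqref{stab}. So $z<L$ for every $z\in\Delta F(h,k_t)$, which contradicts \eqref{min}.
\end{proof}

\begin{remark}\label{remhyp}
Theorem~\ref{main} contains \cite[Th.~9.1]{TB}, with the same neutrix $L$ and the same conclusion. There $g$ is required to satisfy the assumptions of the Implicit Function Theorem \cite[Th.~8.1]{TB}. Two of these, namely that $\gamma_x$ is zeroless and that $(\gamma_x/\gamma_y)M\subseteq N$, appear in the last sentence of that theorem. Both are used in the proof of \cite[Th.~9.1]{TB}, and Examples~\ref{counter}(b),(c) show that neither can be left out.

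On the other hand, we have not used the following assumptions of \cite{TB}.
\begin{enumerate}[(i)]
\item $\Nn(F(a,b))\subseteq L$.
\item The derivative $\frac{\partial g}{\partial_Ny}(a,b)$ exists and is zeroless, and $N$ is stable for its neutrix part $A$.
\item The functions $g$ and $g_y$ are $(M,N)\times A$-inner continuous on $V$. That is, around each point of $V$ they satisfy \eqref{lim} in the inner sense for every $\eps>A$, with $c$ their value at that point.
\end{enumerate}
\end{remark}

\begin{example}\label{budget}
Let $M=N=\oslash$, $F(x,y)=x^2+y^2+\oslash$, $g(x,y)=x+y-2$ and $(a,b)=(1,1)$. Then $P=Q=2+\oslash$, $\gamma_x=\gamma_y=1$ and $L=\oslash$. Definition~\ref{strong} holds for $|h|,|k|<1$ with $(\alpha_1,\alpha_2)=(h+\oslash/h,\,k)$ if $h\neq0$, and $(0,\,k+\oslash/k)$ if $h=0$. On the constraint $F=2+2h^2+\oslash$, so $(1,1)$ is an $L$-minimizer. Theorem~\ref{main} applies, and $\lambda=2$ is a multiplier. Here $A=\{0\}$, so $g$ does not satisfy (iii).
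\end{example}

We end with the examples which justify our reading of the hypotheses. They play no role in the proof.

\begin{examples}\label{counter}
Let $\sigma>0$ be infinitesimal and $(a,b)=(0,0)$. In each case below $F(0,0)=0$, $\gamma_y=\frac{\partial g}{\partial_Ny}(0,0)=1+\oslash$ and $L=A=\oslash$. Conditions (i)--(iii) hold, as do all the hypotheses of Theorem~\ref{main} except the one indicated.
\begin{enumerate}[(a)]
\item \emph{Stability with the neutrices interchanged.} Let $M=\sigma\oslash$, $N=\oslash$, $V=(-\sigma,\sigma)\times(-\frac14,\frac14)$, $g=y+y^2-x$ and $F=(1+\oslash)x$. Then $\gamma_x=-1$, $P=1+\oslash$ and $Q=0$, and we may take $\alpha_1=\oslash$, $\alpha_2=0$. The neutrix $L$ contains the absorbers of $M$, which are the infinitesimals, but \eqref{stab} fails. The origin is a local $L$-minimizer, because $F\subseteq\oslash$ on $V$. The second relation of \eqref{lagr} forces $\lambda=0$, and the first becomes $1+\oslash\subseteq\oslash$, which is false.

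\item \emph{The inclusion $(\gamma_x/\gamma_y)M\subseteq N$ is omitted.} Keep $F$, and let $M=\oslash$, $N=\sigma\oslash$, $V=(-1,1)\times(-\frac\sigma4,\frac\sigma4)$ and $g=y+y^2/\sigma-x$. At every feasible point of $V$ the coordinate $x$ is infinitesimal, so the origin is a local $L$-minimizer. The relations \eqref{lagr} fail as in (a).

\item \emph{The limit $\gamma_x$ is not zeroless.} Let $M=\Lim$, $N=\oslash$, $V=(-\sigma^{-1/2},\sigma^{-1/2})\times(-\frac14,\frac14)$ and $g=y+y^2-\sigma x^2$, so that $\gamma_x=\sigma\Lim$. Put
\[
F(x,y)=x-\frac{y+y^2}{\sigma x}\quad(x\neq0),\qquad F(0,y)=\frac{y^2}\sigma.
\]
Then $P=1$ and $Q=\oslash/\sigma$. Definition~\ref{strong} holds with $\alpha_1=0$, and with $\sigma\alpha_2=-(1+k)/h+\oslash$ if $h\neq0$ and $\sigma\alpha_2=k+\oslash$ if $h=0$. The function $F$ vanishes at all feasible points of $V$, so the origin is a local $L$-minimizer. But $g_x(0,0)=0$, hence $P-\lambda g_x(0,0)=1\notin L$ for every $\lambda$. In this example the stability conditions hold in both senses of Remark~\ref{remstable}.
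\end{enumerate}
\end{examples}

\end{document}
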